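\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Exact self-normalized maximal inequalities for symmetric random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n$ independent symmetric random variables, we study the probability that the largest partial sum exceeds $t$ times the power mean of order $\beta>1$ of the absolute values. At the levels $t=n,n-2,\dots$, we prove that the simple random walk is exactly the worst case. This holds at all positive levels if $\beta>2$ and $n$ is large, for $t\ge C\sqrt n$ if $\beta=2$, and for $t\geq u_\beta n+C\sqrt n$ if $\beta<2$, where $u_\beta$ is explicit and optimal. For $\beta<2$ we also find the best bound uniform in $n$, with its exact asymptotic constant. These results sharpen an exponential inequality of Fan, and correct it for $\beta<2$. A bound for Student's $t$-statistic follows.
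\end{abstract}

\begin{keyword} Self-normalized sums; maximal inequalities; simple random walk; Student's $t$-statistic
\MSC Primary 60E15; 60F10; 60G50
\end{keyword}

\end{frontmatter}

\section{Introduction}

Consider independent symmetric random variables $\xi_1,\dots,\xi_n$. For $\beta>1$ put $q=\beta/(\beta-1)$ and
$$S_k=\sum_{i=1}^k\xi_i,\qquad V_n(\beta)=\Big(\sum_{i=1}^n|\xi_i|^\beta\Big)^{1/\beta},$$
with the convention $0/0=0$. Let $(\varepsilon_i)$ be independent Rademacher variables, $R_k=\varepsilon_1+\dots+\varepsilon_k$, and let $\mathcal L_n$ be the set of positive values of $R_n$.

Large deviation limits for $S_n/V_n(\beta)$ go back to Shao \cite{S97}. For fixed $n$, the main theorem of Fan \cite{F16} states that for $0<x\le n^{1/q}$,
\begin{equation}\label{fan}
\PP\Big(\max_{1\le k\le n}\frac{S_k}{V_n(\beta)}\ge x\Big)\le B_n(\beta,x):=\exp\{-nI(xn^{-1/q})\},
\end{equation}
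where $I(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$. The right side is the Chernoff bound for $R_n$.

For $\beta\ge2$ more is known. Pinelis \cite[Corollaries 3.1 and 3.3]{P07} (see also Bentkus \cite{B04}) proved a binomial comparison which gives, for $t\in\mathcal L_n$,
\begin{equation}\label{pin}
\PP\Big(\max_{1\le k\le n}\frac{S_k}{V_n(\beta)}\ge \frac t{n^{1/\beta}}\Big)\le\frac{2e^3}9\,\PP(R_n\ge t).
\end{equation}
For the last sum $S_n/V_n(2)$, Bentkus and Dzindzalieta \cite{BD15} found the best multiple of the normal tail, and Pinelis \cite{P12} found a bound asymptotic to that tail. These two bounds do not depend on $n$. Edelman \cite{E25} has announced that the mid-quantiles of the last sum are maximized when the nonzero $|\xi_i|$ are equal, their number being left to a search. An exact bound for the maximum is known for bounded steps, which corresponds to $\beta=\infty$. Namely, by Bentkus \cite{B01} (see also Dzindzalieta \cite{D13}), a martingale with $n$ differences bounded by $1$ reaches $t\in\mathcal L_n$ with probability at most
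$$W_n(t):=\PP\Big(\max_{1\le k\le n}R_k\ge t\Big)=\PP(R_n=t)+2\PP(R_n>t).$$

For $1<\beta<2$, inequality (\ref{fan}) does not hold in the whole stated range. Take $\xi_1=\varepsilon_1$ and $\xi_i=\varepsilon_i/n$ for $i\ge2$. Then $V_n(\beta)\le2$, so the left side at $x=1/2$ is at least $1/2$, while $B_n(\beta,1/2)\le\exp\{-n^{2/\beta-1}/8\}\to0$. (In \cite{F16}, Jensen's inequality for $\log\cosh$ is applied in the wrong direction.) What is available for these $\beta$ are bounds of the type $\exp\{-cx^q\}$; see Montgomery-Smith \cite{M90} and Fan, Grama and Liu \cite[Theorem 3.1]{FGL}.

Here we replace the right sides of (\ref{fan}) and (\ref{pin}) by $W_n(t)$, which is attained. We do so for every $\beta>1$, in a range of lattice levels which is essentially the largest possible. For $\beta<2$ we also identify the range in which (\ref{fan}) survives, and the best bound that does not depend on $n$.

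Section \ref{sec2} contains the statements, their optimality and the application to the $t$-statistic. Section \ref{sec3} contains the proofs.

\section{Main results}\label{sec2}

For $1<\beta<2$, let $\theta_\beta$ be the unique positive root of
$$\theta\tanh\theta=\beta\log\cosh\theta$$
(see the proof of Lemma \ref{loss}), and put $u_\beta=\tanh\theta_\beta$. Put $u_2=0$.

\begin{theorem}\label{th1}
For every $\beta>1$ there is a constant $C_\beta$ with the following property. Let $\xi_1,\dots,\xi_n$ be independent and symmetric, and let $t\in\mathcal L_n$. Then
\begin{equation}\label{main}
\PP\Big(\max_{1\le k\le n}\frac{S_k}{V_n(\beta)}\ge\frac t{n^{1/\beta}}\Big)\le W_n(t)
\end{equation}
in each of the following cases:

(i) $1<\beta\le2$ and $t\ge u_\beta n+C_\beta\sqrt n$;

(ii) $\beta>2$, and either $n\ge C_\beta$ or $t\ge C_2\sqrt n$.

\noindent Equality holds for $\xi_i=\varepsilon_i$.
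\end{theorem}

We have not computed the constants $C_\beta$. To compare (\ref{main}) with the earlier bounds, write $u=t/n$ and
$$\Gamma(n,u)=\frac{\sqrt{2/\pi}}{u\sqrt{n(1-u^2)}}.$$
Doob's inequality shows that $W_n(t)$ never exceeds the bound (\ref{fan}). For $\sqrt n\le t<n$ it is smaller by a factor of order $\Gamma(n,u)$; see (\ref{bin}). Moreover
\begin{equation}\label{two}
W_n(t)\le\frac2{1+u}\,\PP(R_n\ge t),
\end{equation}
whereas the factor in (\ref{pin}) is $4.46\ldots$.

The next theorem covers all levels when $\beta<2$. Denote by $Q_n(\beta,x)$ the supremum of the left side of (\ref{fan}) over all independent symmetric $\xi_1,\dots,\xi_n$, and set
$$\gamma_\beta=\frac{I(u_\beta)}{u_\beta^{\,q}},\qquad a_\beta=u_\beta^{\,q/2-1}\sqrt{\frac{2}{\pi(1-u_\beta^2)}}.$$

\begin{theorem}\label{th2}
Let $1<\beta<2$. Inequality (\ref{fan}) holds for $u_\beta n^{1/q}\le x\le n^{1/q}$. For all $n$ and all $x>0$,
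\begin{equation}\label{free}
Q_n(\beta,x)\le\min\Big\{1,\ \frac{a_\beta}{x^{q/2}}\Big(1+\frac C{x^{q/2}}\Big)\Big\}\exp\{-\gamma_\beta x^q\},
\end{equation}
where $C$ depends only on $\beta$. The constants $\gamma_\beta$ and $a_\beta$ are the best possible:
\begin{equation}\label{sharp}
\limsup_{x\to\infty}\ x^{q/2}e^{\gamma_\beta x^q}\sup_nQ_n(\beta,x)=a_\beta.
\end{equation}
\end{theorem}

For example, $u_{3/2}\approx0.948$ and $\gamma_{3/2}\approx0.672$, while the exponent constant in \cite{FGL} is $16/27\approx0.593$. The worst large deviation rate changes its form at $u_\beta$.

\begin{corollary}\label{co1}
Let $1<\beta<2$. Then
$$\lim_{n\to\infty}\frac1n\log Q_n(\beta,un^{1/q})=\begin{cases}-\gamma_\beta u^q,&0<u\le u_\beta,\\-I(u),&u_\beta\le u\le1,\end{cases}$$
and $\gamma_\beta u^q<I(u)$ for $0<u<u_\beta$.
\end{corollary}

The restrictions in Theorem \ref{th1} cannot be dropped. For $\beta<2$, Corollary \ref{co1} shows that (\ref{fan}) and (\ref{main}) both fail by an exponential factor when $t/n\to u\in(0,u_\beta)$. For $\beta=2$ one must have $C_2\ge\sqrt6$. Indeed, six Rademacher variables followed by zeros give $Q_n(2,\sqrt6)\ge2^{-6}>0.015$, while $W_n(t)\to0.0143\ldots$ if $t/\sqrt n\to\sqrt6$. By continuity in $\beta$, the same example forces $C_\beta\to\infty$ as $\beta\downarrow2$. Finally, the $n$-step walk need not be extremal outside $\mathcal L_n$. At $x=(n-1)^{1/q}$ it gives the probability $2^{-n}$, and replacing its last step by $0$ gives $2^{1-n}$.

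We end with Student's statistic $T_n=S_n/(\widehat\sigma\sqrt n)$, where $\widehat\sigma^2=\frac1{n-1}\sum_{i=1}^n(\xi_i-S_n/n)^2$ and infinite values are allowed. By Efron's identity \cite{E69}, for $0<x<\sqrt n$ the events $\{S_n/V_n(2)\ge x\}$ and $\{T_n\ge x\sqrt{(n-1)/(n-x^2)}\}$ coincide. Hence (\ref{main}) and (\ref{two}) yield the following bound.

\begin{corollary}
Let $\xi_1,\dots,\xi_n$ be independent and symmetric. For $t\in\mathcal L_n$ with $C_2\sqrt n\le t<n$,
$$\PP\Big(T_n\ge t\sqrt{\frac{n-1}{n^2-t^2}}\Big)\le W_n(t)\le\frac{2n}{n+t}\,\PP(R_n\ge t).$$
\end{corollary}

For $\xi_i=\varepsilon_i$ the left side equals $\PP(R_n\ge t)$, so at most the factor $2n/(n+t)$ is lost.

\section{Proofs of Theorems}\label{sec3}

The proofs use Cram\'er's change of measure. Unequal weights lower the exponential factor, and we show that the remaining factor cannot make up the loss. To do this we append to the walk one extra step, which suppresses lattice effects and costs nothing when the weights are equal. Smoothing a lattice sum by a uniform variable is classical (Feller \cite[Chapter XVI]{Fe}), and it appears in a recent extremal problem in He and Cheng \cite{HC}. Our step is built from the mixture of uniform laws that occurs in the zero bias coupling of Goldstein and Reinert \cite{GR}.

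Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\beta$, and on $M$ when a bound $M$ is assumed. They do not depend on the constant $C_\beta\ge1$, which is chosen last.

Given $|\xi_1|,\dots,|\xi_n|$, the signs may be taken to be independent Rademacher variables. So it suffices to bound
$$p_b(t)=\PP\Big(\max_k\sum_{i\le k}b_i\varepsilon_i\ge t\Big),\qquad t>0,$$
for a finite sequence $b$ of nonnegative numbers, not all zero. Write $\one=(1,\dots,1)\in\mathbf R^n$ and
$$X=\sum b_i\varepsilon_i,\quad A=\sum b_i^2,\quad h^2=\frac1A\sum b_i^4,\quad b_*=\max b_i,\quad m(v)=\sum\sin^2(b_iv).$$
Note that $h\le b_*$. For $\theta>0$ we always put $u=\tanh\theta$ and $\mathcal B=e^{-\theta t}\prod\cosh(\theta b_i)$. With $g=\log\cosh$ we have $I(u)=\theta u-g(\theta)$.

We first record that, if $t=un\in\mathcal L_n$ and $\sqrt n\le t<n$, then
\begin{equation}\label{bin}
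c\le\frac{W_n(t)}{\Gamma(n,u)e^{-nI(u)}}\le C,
\end{equation}
and that this ratio is $1+O(1/n)$ when $1/M\le\theta\le M$. Indeed, with $r=(n-t)/2$, Stirling's formula gives $\PP(R_n=t)=u\Gamma(n,u)e^{-nI(u)+O(1/r)}$. The successive ratios of the masses at $t,t+2,\dots$ are $(r-l)/(n-r+l+1)\le e^{-2\theta}$, $l\geq0$. This proves (\ref{two}), and also
$$e^{-2\theta l}(1-Cl^2/r)\le\PP(R_n=t+2l)/\PP(R_n=t)\le e^{-2\theta l}.$$
Now sum over $l$, using $1+2\sum_{l\ge1}e^{-2\theta l}=1/u$. For the lower bound in (\ref{bin}), keep only $0\le l\le c/u$.

\begin{lemma}\label{refl}
(a) If $U$ is symmetric and independent of the signs, then $p_b(t)\le2\PP(X+U\ge t)$. Equality holds if $b=\one$, $t\in\mathcal L_n$ and $U$ has a density supported in $[-2,2]$.

(b) $p_b(t)\le\mathcal B\min\{1,C\Sigma^{-1/2}\}$, where $\Sigma=\sum\min\{u^2b_i^2,1\}/\cosh^2(\theta b_i)$.
\end{lemma}

\noindent\emph{Proof.} Part (a) is L\'evy's inequality for the walk with the extra step $U$. In the stated case its right side is $\PP(R_n=t)+2\PP(R_n>t)$.

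In (b), the bound $\mathcal B$ is Doob's inequality. Let $\PP_\theta$ have density proportional to $e^{\theta X}$. Then
$$p_b(t)\le2\PP(X\ge t)=2\mathcal B\,\EE_\theta[e^{-\theta(X-t)};X\ge t].$$
Esseen's inequality (\cite{Es}; see also \cite[Chapter III]{Pe}) says that a sum of independent variables with symmetrizations $\widetilde X_i$ lies in a given interval of length $L$ with probability at most $C(\sum\EE\min\{\widetilde X_i^2/L^2,1\})^{-1/2}$. Under $\PP_\theta$ we have $|\widetilde X_i|=2b_i$ with probability $1/(2\cosh^2(\theta b_i))$. It remains to cut $[t,\infty)$ into intervals of length $1/u\ge1/\theta$. \hfill\qed

\medskip
We now define the extra step. Put
$$\kappa(z)=\frac1A\sum b_i\sinh(b_iz),\qquad K(z)=K_b(z)=\frac{\kappa(z)}z.$$
Thus $K$ is the Laplace transform of the mixture of the uniform laws on $[-b_i,b_i]$ with weights $b_i^2/A$. Let $U$ be the difference of two independent variables with Laplace transform $K(z+\theta)/K(\theta)$. Then $U$ is symmetric, has a density supported in $[-2b_*,2b_*]$, and $\EE e^{zU}=K(z-\theta)K(z+\theta)/K(\theta)^2$. With $z=\theta+\ii v$, set
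$$\varphi_b(v)=e^{-\ii vt}\prod\frac{\cosh(b_iz)}{\cosh(b_i\theta)},\qquad H_b(v)=\frac{K(z-\theta)K(z+\theta)}{zK(\theta)^2}\,\varphi_b(v).$$
Lemma \ref{refl}(a) and Laplace inversion give
\begin{equation}\label{inv}
p_b(t)\le\frac{\mathcal B}\pi\int_{\mathbf R}H_b(v)\,dv,\qquad\text{with equality if }b=\one,\ t\in\mathcal L_n.
\end{equation}

\begin{lemma}\label{four}
We have $m(v)\ge\frac23Av^2$ for $|v|\le1/h$, and $\int_Je^{-sm(v)}dv\le C(sA)^{-1/2}$ for $s>0$ and every interval $J$ of length $1/h$. If $\theta b_*\le M$ and $\theta^2A\ge1$, then $|\varphi_b|\le e^{-cm}$ and
\begin{gather}
|H_b(v)|\le C\min\Big\{\frac1\theta,\frac\theta{\sqrt A\,|v|^3}\Big\}e^{-cm(v)},\label{Hb}\\
\int_{|v|\ge V}|H_b(v)|\,dv\le\frac{C\theta h}{AV^2}\qquad\text{for }V\ge1/h.\label{Ht}
\end{gather}
\end{lemma}

\noindent\emph{Proof.} The first claim follows from $\sin^2y\ge y^2-y^4/3$. If $v_0$ minimizes $m$ on the closure of $J$, then for $v\in J$,
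$$\tfrac23A(v-v_0)^2\le m(v-v_0)\le2m(v)+2m(v_0)\le4m(v),$$
which gives the second. The bound on $\varphi_b$ follows from
\begin{equation}\label{mod}
|\cosh(y+\ii s)|^2=\cosh^2y-\sin^2s.
\end{equation}
Next, $K(\theta)\ge1$, $|K(\ii v)|\le1$ and $|K(2\theta+\ii v)|\le C$. Since $|\sinh(y+\ii s)|^2=\sinh^2y+\sin^2s$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{kap}
|\kappa(\ii v)|\le\sqrt{m(v)/A}
\end{equation}
and $|\kappa(2\theta+\ii v)|\le C\theta+\sqrt{m(v)/A}\le C\theta(1+\sqrt{m(v)})$. This proves (\ref{Hb}), after decreasing $c$. Summing over intervals of length $1/h$ gives (\ref{Ht}). \hfill\qed

\begin{lemma}\label{loc}
Let $1/M\le\theta\le M$ and $b_*\le M$. Suppose that $N\ge C$ and $|\sum F(b_i)-NF(1)|\le M\sqrt N$ when $F(y)$ is any of $y^2$, $y^2/\cosh^2(\theta y)$, $y\sinh(\theta y)$, $y\sinh(2\theta y)$. Then
$$p_b(t)\le\mathcal B\,\Gamma(N,u)(1+CN^{-1/2}).$$
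\end{lemma}

\noindent\emph{Proof.} By Lemma \ref{four}, the range $|v|\ge1/M$ contributes $O(1/N)$ to $\int|H_b|$. Put $\sigma^2=\sum b_i^2/\cosh^2(\theta b_i)$. For $|v|\le1/M$, (\ref{mod}) gives
$$|H_b(v)|\le\Big(\frac{K(2\theta)}{\theta K(\theta)^2}+C|v|\Big)\exp\Big\{-\frac{\sigma^2v^2}2\Big(1-\frac{M^2v^2}3\Big)\Big\}.$$
By hypothesis, $K(2\theta)/(\theta K(\theta)^2)=1/u+O(N^{-1/2})$ and $\sigma^2=N(1-u^2)+O(\sqrt N)$. Hence $\int|H_b|\le\pi\Gamma(N,u)+C/N$, and (\ref{inv}) applies. \hfill\qed

\medskip
The loss in the exponential factor is measured by
$$\lambda(y)=g(\theta)-g(\theta y)+\frac{\theta u}\beta(y^\beta-1),\qquad\psi(y)=\frac{y^\beta-1}\beta-(y-1)\ge0,\qquad y\ge0.$$
Put $\theta_0=\theta_\beta$ if $\beta<2$, and $\theta_0=1/10$ if $\beta=2$.

\begin{lemma}\label{loss}
(a) Let $1<\beta\le2$ and $\theta\ge\theta_0$. Then $\lambda(y)\ge c\theta(u-u_\beta)\psi(y)$. If also $\theta\le M$, then $\lambda(y)\ge c\min\{y^\beta,(y-1)^2\}$.

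(b) Let $\beta=2$ and $\theta<\theta_0$. Then $\lambda(y)\ge c\theta^4(y^2-1)^2$ for $\theta y\le M$, and $\lambda(y)\ge c\theta^2y^2$ for $\theta y\ge1$.
\end{lemma}

\noindent\emph{Proof.} (a) Let $\rho(s)=s^{1-\beta}\tanh s$ and $\chi(s)=s\tanh s-\beta g(s)$. The function $s\rho'(s)/\rho(s)=2s/\sinh(2s)-\beta+1$ decreases strictly from $2-\beta$ to $1-\beta$. Also $\chi'(s)=s^\beta\rho'(s)$, $\chi(0)=0$ and $\chi(\infty)=-\infty$. So for $\beta<2$ the function $\chi$ has exactly one positive zero $\theta_\beta$, and is positive before it. For all $\beta\le2$ we have $\rho'<0$, $\chi'<0$ and $\chi\le0$ on $[\theta_0,\infty)$. Now
$$\lambda'(y)=\theta^\beta y^{\beta-1}\big(\rho(\theta)-\rho(\theta y)\big),\qquad\lambda(0)=-\chi(\theta)/\beta\ge0,$$
and $\lambda(1)=\lambda'(1)=0<\lambda''(1)$. The derivative $\lambda'$ is positive on $(1,\infty)$. On $(0,1)$ it changes sign at most once, from plus to minus. Thus $\lambda>0$ outside $\{0,1\}$.

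Let $\theta\le M$. Then $\lambda(0)\ge c(u-u_\beta)$, and $\lambda(y)\ge cy^\beta$ for large $y$. The last bound also holds for small $y$, because $g(\theta y)=O(y^2)$ if $\beta<2$, and because $\lambda(0)\ge c$ if $\beta=2$. The second claim follows by compactness. It implies the first for $y\ge1/2$. For $y\le1/2$ use $\lambda(y)\ge\min\{\lambda(0),\lambda(1/2)\}$.

It remains to prove the first claim for large $\theta$. The convex function
$$\theta u\psi(y)-\lambda(y)=g(\theta y)-g(\theta)-\theta u(y-1)$$
is at most $I(u)\le\log2$ on $[0,1/2]$, at most $\theta^2(y-1)^2/\cosh^2(\theta/2)$ on $[1/2,2]$, and at most $\theta(1-u)(y-1)$ on $[2,\infty)$. So it is at most $C\psi(y)$, uniformly in $\theta$, and $\lambda\ge(\theta u-C)\psi$.

(b) By the product formula for $\cosh$, the function $g(\sqrt s)$ is smooth on $[0,\infty)$ with negative second derivative. The number $\lambda(y)$ is the gap at $s=\theta^2y^2$ between this function and its tangent at $\theta^2$. This gives the first bound. The gap is convex in $s$ and at least $c$ at $s=1$, which gives the second. \hfill\qed

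\medskip
In the next lemma and in the proof of Theorem \ref{th1}, we have $n$ weights with $\sum b_i^\beta=n$, and $t=un\in\mathcal L_n$. We write
$$\delta_i=b_i-1,\qquad d=\sum\psi(b_i)=-\sum\delta_i.$$
Thus $d>0$ unless $b=\one$. This settles the level $t=n$, which cannot be reached if $d>0$. So we assume $t<n$ and $d>0$. If $d$ or $b_*$ is bounded by a constant, then $cd\le\sum\delta_i^2\le Cd$.

\begin{lemma}\label{near}
There is $d_0\in(0,1)$, depending only on $\beta$, such that $p_b(t)\le W_n(t)$ in each of the cases

(a) $\beta\le2$, $\theta\ge\theta_0$ and $d\le d_0$;

(b) $t\le M\sqrt n$, $d\le n^{-1/4}$ and $n\ge C$.
\end{lemma}

\noindent\emph{Proof.} Let $Y=\sum\delta_i\varepsilon_i$ and $f(s)=\min\{2,(1+s)_+\}$. Lemma \ref{refl}(a), with $U$ uniform on $[-1,1]$, gives $p_b(t)\le\EE f(R_n-t+Y)$ and $W_n(t)=\EE f(R_n-t)$. Since $R_n-t$ is even and $\EE[Y\mid R_n=t]=-ud$, we get
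\begin{gather*}
p_b(t)-W_n(t)\le-ud\,\PP(R_n=t)+2\mathcal E,\\
\mathcal E=\sum_{l\ge0}\EE\big[|Y|;\ R_n=t-2l,\ |Y|\ge\max\{l,1\}\big].
\end{gather*}
In case (b), Hoeffding's inequality gives $\mathcal E\le Ce^{-c/d}$, while $ud\,\PP(R_n=t)\ge cdn^{-3/2}\ge cd^7$. The claim follows.

In case (a), put $r=(n-t)/2\ge1$ and $\tau=\theta/\|\delta\|_2$. Then $\tau\ge c\theta/\sqrt d$ and $\tau d\le C\theta$. Given $R_n=t-2l$, we have $Y=-d-2\sum_{i\in J}\delta_i$, where $J$ is a uniform random set of $r+l\le n(1+l)e^{-2\theta}$ indices. By Maclaurin's inequality for elementary symmetric means,
$$\EE\,e^{s\sum_J\delta_i}\le\Big(\frac1n\sum e^{s\delta_i}\Big)^{r+l}\le\exp\Big\{\frac{r+l}n\big(|s|d+e^{|s|\,\|\delta\|_2}\big)\Big\}.$$
Taking $s=\pm2\tau$ gives $\EE[e^{\tau|Y|}\mid R_n=t-2l]\le e^{C\theta(1+l)}$. Also $\PP(R_n=t-2l)\le e^{2\theta l}\PP(R_n=t)$. Since $y\le ae^{\tau(y-a)}$ for $y\ge a\ge1$ and $\tau\ge1$, we obtain for small $d$
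$$\mathcal E\le C\,\PP(R_n=t)\sum_{l\ge1}e^{(C\theta-\tau)l}\le Ce^{-c/\sqrt d}\,\PP(R_n=t).$$
As $u\ge c$, this suffices. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th1}.} Take $b_i=n^{1/\beta}|\xi_i|/V_n(\beta)$. We must show that $p_b(t)\le W_n(t)$. In Steps 1--4 we are in case (i), and we suppose to the contrary that $p_b(t)>W_n(t)$. Both $\sqrt n$ and $\theta\sqrt n$ are at least $C_\beta$, so they may be assumed large. Also $\theta\le\frac12\log n$.

\emph{Step 1: the exponential loss is bounded.} Put $\Lambda=\sum\lambda(b_i)\ge0$, so that $\mathcal B=e^{-nI(u)-\Lambda}$. By (\ref{bin}) and Lemma \ref{refl}(b),
\begin{equation}\label{apr}
e^\Lambda\le Cu\sqrt{n(1-u^2)}\,\min\{1,\Sigma^{-1/2}\}.
\end{equation}
In particular $\Lambda\le\log(Cu\sqrt n)$. If $\theta\ge\theta_0$, Lemma \ref{loss}(a) gives $d\le C\sqrt n\log n$. Then at least half of the indices satisfy $|\delta_i|\le1/\log n$, and so $\Sigma\ge cn(1-u^2)$. If $\theta<\theta_0$, then $\beta=2$, and Lemma \ref{loss}(b) gives
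$$\sum_{\theta b_i\ge1}b_i^2\le C\theta^{-2}\log(C\theta\sqrt n)\le n/2.$$
So $\Sigma\ge cu^2n$. In both cases (\ref{apr}) yields $\Lambda\le C$.

\emph{Step 2: the case $\theta\ge\theta_0$.} By Lemma \ref{near}(a), $d>d_0$. From $C\ge\Lambda\ge c\theta(u-u_\beta)d$ we get
$$\theta\le C,\qquad d\le C\sqrt n,\qquad\Lambda\ge cC_\beta/\sqrt n.$$
The second bound of Lemma \ref{loss}(a) now gives $b_*\le C$. By Taylor's formula, $\sum F(b_i)=nF(1)+O(d)$ for the functions of Lemma \ref{loc}. That lemma and the asymptotic form of (\ref{bin}) give $p_b(t)/W_n(t)\le e^{-\Lambda}(1+C/\sqrt n)$. This is at most $1$ for large $C_\beta$, a contradiction.

\emph{Step 3: the case $\beta=2$, $\theta<1/10$.} Now $A=n$. Put $D=\sum(b_i^2-1)^2$. Then
$$h^2=1+D/n,\qquad D\le n^2,\qquad2\Big|\sum\delta_i\Big|=\sum\delta_i^2\le D.$$
If $D<1/n$, then $\sum|\delta_i|<1$, so the weighted walk can reach the integer $t$ only if $(R_k)$ does. Hence $D\ge1/n$. By Step 1 and Lemma \ref{loss}(b), $\theta b_*\le C$ and $\Lambda\ge c\theta^4D$. We shall prove that
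\begin{equation}\label{key}
\Big|\int(H_b-H_\one)\,dv\Big|\le\frac{C\theta^2D}n(1+\theta\log n).
\end{equation}
By (\ref{bin}) and (\ref{inv}), $\int H_\one\ge c/(\theta\sqrt n)$. So (\ref{key}) implies
$$\frac{p_b(t)}{W_n(t)}\le e^{-c\theta^4D}\Big(1+C\theta^4D\Big(\frac1{\theta\sqrt n}+\frac{\log n}{\sqrt n}\Big)\Big)\le1$$
for large $C_2$, which is the desired contradiction. We shall often use $\theta\sqrt n\ge1$ and its consequence $|\theta+\ii v|\le\theta(1+\sqrt n|v|)$.

First let $|v|\le1/b_*$. Since $\sum(b_i^2-1)=0$, every $F\in C^2[0,b_*^2]$ satisfies $|\sum F(b_i^2)-nF(1)|\le D\max|F''|$. For $F(y)=\sqrt y\tanh(\sqrt y\,z)$ we have $F''=O(|z|^3)$. Indeed, $s\tanh s$ is a meromorphic function of $s^2$, and $\sqrt y\,z$ stays in a fixed compact part of the strip $|\mathrm{Im}\,s|\le1$. Integrating in $v$, we get
$$|\log\varphi_b(v)-\log\varphi_\one(v)|\le CD|v||z|^3.$$
In the same way, $F(y)=\sqrt y\sinh(\sqrt y\,s)/s$ gives
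\begin{equation}\label{KK}
|K_b(s)-K_\one(s)|\le C|s|^2D/n,\qquad s\in\{\ii v,\ \theta,\ 2\theta+\ii v\}.
\end{equation}
Lemma \ref{four} and the inequality
\begin{equation}\label{exp}
|e^a-e^{a'}|\le|a-a'|\max\{|e^a|,|e^{a'}|\}
\end{equation}
now give $|H_b-H_\one|\le CD(|v||z|^2+|z|/n)e^{-cnv^2}$. The integral of this bound is $O(\theta^2D/n)$.

By (\ref{Hb}), the integrals of $|H_b|$ over $1/b_*\le|v|\le1/h$ and of $|H_\one|$ over $1/b_*\le|v|\le1$ are at most
$$Ce^{-cn/b_*^2}\le CD/n^2\le C\theta^2D/n.$$
Here we used $D\ge1/n$ if $b_*^2\le2$, and $b_*^4\le4D$ otherwise.

If $D\ge\sqrt n$, then $h^3\le CD/\sqrt n$. By (\ref{Ht}), the remaining parts of both integrals are at most $C\theta h^3/n\le C\theta^2D/n$. This proves (\ref{key}) in that case.

\emph{Step 4: the range $|v|\ge1/h$ when $D<\sqrt n$.} Here $h\le\sqrt2$ and $b_*\le2n^{1/8}$. Put $j_0=\lceil(\sqrt n/D)^{1/2}\rceil$, so that $j_0\le n$ and $j_0^2D\le4\sqrt n$. By (\ref{Ht}), the range $|v|\ge(j_0+\frac12)\pi$ contributes at most $C\theta/(nj_0^2)\le C\theta^2D/n$ to each integral. For smaller $|v|$,
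$$m(v)\ge\tfrac n2\sin^2v-v^2D\ge\tfrac n2\sin^2v-C\sqrt n,$$
and the same holds for the weights $\one$. So by (\ref{Hb}), the points at distance more than $n^{-1/5}$ from $\pi\mathbf Z$ contribute at most $Ce^{-cn^{3/5}}\le C\theta^2D/n$.

There remain the points $v=w\pm j\pi$ with $1\le j\le j_0$ and $|w|\le n^{-1/5}$. We shall use a cancellation between the two signs. Put $\zeta=\theta+\ii w$, so that $|\zeta|\le1/5$ and $b_*|\zeta|\le C$. Put also $\alpha_i=j\pi\delta_i$ and
$$E_j=jD+|\zeta|j^2D+\sum_i\min\{|\alpha_i|,|\alpha_i|^3\}.$$
Then $E_j\le Cj^2D\le C\sqrt n$, and $|\sum\alpha_i|+\sum|\delta_i\alpha_i|\le CE_j$. For every $y\ge0$ we have $\sum_{j\ge1}j^{-3}\min\{jy,(jy)^3\}\le Cy^2$, as one sees by splitting at $j=1/y$. Hence
\begin{equation}\label{sumE}
\sum_{j\le j_0}j^{-3}E_j\le CD(1+|\zeta|\log n).
\end{equation}
With $z_\pm=\zeta\pm\ii j\pi$, we can write
$$H_b(w\pm j\pi)=\frac{\Delta_\pm\,\varphi_b(w\pm j\pi)}{z_\pm(z_\pm^2-\theta^2)},\qquad\Delta_\pm=\frac{\kappa(z_\pm-\theta)\kappa(z_\pm+\theta)}{K(\theta)^2}.$$

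We begin with $\Delta_\pm$. For $s\in\{\ii w,2\theta+\ii w\}$,
$$(-1)^jn\,\kappa(s\pm\ii j\pi)=\sum b_i\sinh(b_is)\cos\alpha_i\pm\ii\sum b_i\cosh(b_is)\sin\alpha_i.$$
By Taylor's formula, $\sum b_i\sinh(b_is)=n\sinh s+O(D)$. Inserting the factors $\cos\alpha_i$ changes this sum by at most $C|\zeta|\sum b_i^2\min\{1,\alpha_i^2\}\le C|\zeta|j^2D$. The $i$th term of the second sum is $\alpha_i\cosh s+O(|\delta_i\alpha_i|+\min\{|\alpha_i|,|\alpha_i|^3\})$. So the right side equals $n\sinh s+O(E_j)$. Using $E_j/n\le C|\zeta|$ and (\ref{KK}) with $s=\theta$, we find
\begin{equation}\label{Del}
\Delta_\pm=\Delta+O\Big(\frac{|\zeta|E_j}n\Big),\qquad\Delta=\frac{\sinh(\ii w)\sinh(2\theta+\ii w)}{K_\one(\theta)^2}=O(|w\zeta|).
\end{equation}
For the weights $\one$ we have exactly $\Delta_\pm=\Delta$.

Next, since $t\equiv n\pmod2$,
$$\varphi_b(w\pm j\pi)=e^{-\ii wt}\prod\phi_i^\pm,\qquad\phi_i^\pm=\frac{\cosh(b_i\zeta\pm\ii\alpha_i)}{\cosh(b_i\theta)},\qquad|\phi_i^\pm|\le1,$$
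and $\varphi_\one(w\pm j\pi)=\varphi_\one(w)$. Let $\mathcal R=\{i:|\alpha_i|\le1/2\}$. At most $C\sqrt n$ indices lie outside $\mathcal R$, and $\sum_{i\notin\mathcal R}|\alpha_i|\le4E_j$. Therefore $\sum_{\mathcal R}b_i\ge n/2$ and $|\sum_{\mathcal R}\alpha_i|\le CE_j\le C\sqrt n$. By the Cauchy--Schwarz inequality,
$$\sum_{\mathcal R}\sin^2(b_iw\pm\alpha_i)\ge\frac cn\Big(\sum_{\mathcal R}(b_iw\pm\alpha_i)\Big)^2\ge cnw^2-C.$$
So (\ref{mod}) gives
\begin{equation}\label{gau}
|\varphi_b(w\pm j\pi)|\le\prod_{\mathcal R}|\phi_i^\pm|\le Ce^{-cnw^2}.
\end{equation}
For $i\in\mathcal R$,
$$\log\frac{\phi_i^+}{\phi_i^-}=\log\frac{1+\ii\tanh(b_i\zeta)\tan\alpha_i}{1-\ii\tanh(b_i\zeta)\tan\alpha_i}=2\ii\alpha_i\tanh\zeta+O\big(|\zeta|(|\delta_i\alpha_i|+|\alpha_i|^3)\big),$$
and the sum of these terms is $O(|\zeta|E_j)$. For $i\notin\mathcal R$ we have $|\phi_i^+-\phi_i^-|\le Cb_i|\zeta|\le C|\zeta\alpha_i|$. We apply (\ref{exp}) to the product over $\mathcal R$ and telescope the other product. With (\ref{gau}), this yields
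\begin{equation}\label{odd}
|\varphi_b(w+j\pi)-\varphi_b(w-j\pi)|\le C|\zeta|E_je^{-cnw^2}.
\end{equation}
We also have
\begin{equation}\label{even}
|\varphi_b(w\pm j\pi)-\varphi_\one(w)|\le Cj^2De^{-cnw^2}.
\end{equation}
If $4\pi^2j^2D\ge1$, this follows from (\ref{gau}). Otherwise every index is in $\mathcal R$. As a function of $\delta_i$, $\log\phi_i^\pm$ then has first derivative $O(j)$ and second derivative $O(j^2)$. So (\ref{even}) follows from Taylor's formula at $\delta_i=0$ and (\ref{exp}).

Finally, $1/(z_\pm(z_\pm^2-\theta^2))=\pm(\ii j\pi)^{-3}+O(|\zeta|j^{-4})$. We replace $\Delta_\pm$ by $\Delta$ using (\ref{Del}) and (\ref{gau}). We then apply (\ref{odd}) to the terms with $\pm(\ii j\pi)^{-3}$, and (\ref{even}) to the remainders. As $jD\le E_j$, the result is
$$\Big|\sum_\pm(H_b-H_\one)(w\pm j\pi)\Big|\le\frac{CE_j}{j^3}\Big(|w||\zeta|^2+\frac{|\zeta|}n\Big)e^{-cnw^2}.$$
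Summing over $j$ by (\ref{sumE}) and integrating over $w$, we obtain (\ref{key}). Case (i) is proved.

\emph{Step 5: the case $\beta>2$.} The function $\frac2\beta(y^\beta-1)-(y^2-1)$ is positive except for a double zero at $1$, and it grows like $y^\beta$. So it is at least $c\psi(y)$, and
\begin{equation}\label{var}
n-A\ge cd,\qquad\sum b_i^4\le16n+b_*^2\sum_{b_i>2}b_i^2\le Cn+Cn^{2/\beta}d.
\end{equation}
In particular $A\le n$. If $t\ge C_2\sqrt n$, we enlarge the weights proportionally and apply case (i).

Let $t<C_2\sqrt n$, where $C_2$ is now a fixed number, and let $n$ be large. By Lemma \ref{near}(b) we may assume $d>n^{-1/4}$. If $A<n/2$, then $n/4\le d\le n$, and we append unit weights until $n/2\le A<n/2+1$. This does not decrease $p_b(t)$. The final bounds in (\ref{var}) remain true, with the original $n$ and $d$.

We use the extra step $U$ with $\theta=0$. The characteristic function of $X+U$ is $G_b(v)=K(\ii v)^2\prod\cos(b_iv)$. With $\overline\Phi$ the standard normal tail, put
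$$e_b=2\PP(X+U\ge t)-2\overline\Phi\Big(\frac t{\sqrt A}\Big)=\frac1\pi\int\frac{\sin(tv)}v\big(e^{-Av^2/2}-G_b(v)\big)dv.$$
Since $t/\sqrt A\le C$, Lemma \ref{refl}(a) and (\ref{var}) give
\begin{equation}\label{last}
p_b(t)-W_n(t)\le-ctdn^{-3/2}+e_b-e_\one.
\end{equation}
Both $|\cos y|$ and $e^{-y^2/2}$ are at most $e^{-(\sin^2y)/2}$, and $|\cos y-e^{-y^2/2}|\le Cy^4$. Also $|1-K(\ii v)^2|\le h^2v^2/3$. By telescoping,
$$|G_b(v)-e^{-Av^2/2}|\le Ch^2(v^2+Av^4)e^{-Av^2/3},\qquad|v|\le1/h.$$
For $|v|\ge1/h$ we use $e^{-Av^2/2}\le h^2v^2e^{-Av^2/2}$ and, by (\ref{kap}),
\begin{equation}\label{Gb}
|G_b(v)|\le\frac{m(v)}{Av^2}e^{-m(v)/2}.
\end{equation}
Lemma \ref{four} then gives $|e_b|\le Cth^2A^{-3/2}$. By (\ref{var}),
$$|e_b|+|e_\one|\le Ctn^{-3/2}(1+n^{2/\beta-1}d).$$
So the right side of (\ref{last}) is negative unless $d\le C$.

Let $d\le C$. Then no weights were appended, $\sum\delta_i^2\le C$, $A=n+O(1)$ and $h^2=1+O(1/n)$. For $|v|\le c$, Taylor expansion of $\log G_b$ gives, uniformly in $v$,
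$$e^{-Av^2/2}-G_b(v)=\Big(\frac{v^2}3+\frac{nv^4}{12}\Big)e^{-nv^2/2}+O(n^{-2}).$$
The main term does not depend on $b$. Since $t$ is an integer,
$$|\sin(tv)|\le t|\sin v|\le Ctn^{-1/2}\big(\sqrt{m(v)}+|v|\big).$$
With (\ref{Gb}), which holds for all $v\neq0$, and Lemma \ref{four}, this shows that the range $|v|\ge c$ contributes $O(tn^{-2})$ to $e_b$. The same estimates hold for $\one$, so $e_b-e_\one=O(tn^{-2})$. As $d>n^{-1/4}$, the right side of (\ref{last}) is negative for large $n$. \hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2}.} Let $\sum b_i^\beta=n$ and $t=un$ with $u_\beta\le u<1$. By Lemmas \ref{refl}(b) and \ref{loss}(a), $p_b(t)\le\exp\{-nI(u)-\sum\lambda(b_i)\}\le e^{-nI(u)}$. The level $t=n$ was treated before Lemma \ref{near}. This proves (\ref{fan}) in the stated range.

For (\ref{free}), take $\theta=\theta_\beta$, $u=u_\beta$ and $N=(x/u)^q$. Normalize the weights by $\sum b_i^\beta=N$, so that the level is $t=uN$. Now $\lambda(y)=y^\beta g(\theta)-g(\theta y)$. Hence, whatever the number of weights,
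$$\mathcal B=e^{-\gamma_\beta x^q-\Lambda},\qquad\Lambda=\sum\lambda(b_i)\ge c\sum\min\{b_i^\beta,(b_i-1)^2\}.$$
Thus $p_b(t)\le e^{-\gamma_\beta x^q}$, which also proves (\ref{free}) for bounded $N$.

Let $N$ be large. Since $\Gamma(N,u)=a_\beta x^{-q/2}$, we may assume that $p_b(t)>\Gamma(N,u)e^{-\gamma_\beta x^q}$. By Lemma \ref{refl}(b), $e^\Lambda\le C\sqrt N\min\{1,\Sigma^{-1/2}\}$. So the weights outside $[1/2,2]$ contribute $O(\log N)$ to $\sum b_i^\beta$. It follows that $\Sigma\ge cN$, and then that $\Lambda\le C$ and $b_*\le C$. Each function $F$ of Lemma \ref{loc} satisfies $|F(y)-F(1)y^\beta|\le C\min\{y^\beta,|y-1|\}$ on $[0,b_*]$. At most $CN$ weights exceed $1/2$. By the Cauchy--Schwarz inequality,
$$\Big|\sum F(b_i)-NF(1)\Big|\le C\Lambda+C\sqrt{N\Lambda}\le C\sqrt N.$$
Lemma \ref{loc} now gives (\ref{free}).

For (\ref{sharp}), note that
$$\frac d{du}\,\frac{I(u)}{u^q}=-\frac{(q-1)\chi(\theta)}{u^{q+1}},\qquad u=\tanh\theta.$$
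So $u_\beta$ is the unique minimum point of $I(u)/u^q$. Take $\xi_i=\varepsilon_i$, choose $t\in\mathcal L_n$ with $u=t/n=u_\beta+O(1/n)$, and let $x=un^{1/q}$. Then $nI(u)=\gamma_\beta x^q+O(1/n)$. The asymptotic form of (\ref{bin}) gives $W_n(t)\sim a_\beta x^{-q/2}e^{-\gamma_\beta x^q}$, and (\ref{sharp}) follows. \hfill\qed

\medskip
\noindent\emph{Proof of Corollary \ref{co1}.} The upper bounds are contained in Theorem \ref{th2}, and the strict inequality was just shown. For the lower bounds take $k=\lfloor n\min\{1,(u/u_\beta)^q\}\rfloor$ Rademacher variables and $n-k$ zeros. Since $un^{1/q}k^{1/\beta}\sim k\max\{u,u_\beta\}$, Stirling's formula gives
$$Q_n(\beta,un^{1/q})\ge\PP\big(R_k\ge un^{1/q}k^{1/\beta}\big)=\exp\{-kI(\max\{u,u_\beta\})+o(n)\},$$
which is the stated rate. \hfill\qed

\end{document}
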